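# The Price of an Open-Ended Annotation Budget in Conformal Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Label-Trim method of Bashari, Sesia and Romano cleans a contaminated reference set by annotating its $m$ highest scores and deleting the confirmed outliers. Since no inlier is ever deleted, it may seem harmless to decide along the way how many points to annotate. This paper determines the cost of doing so when the resulting p-values are passed to the Benjamini–Hochberg procedure at level $\alpha$. For every budget fixed in advance, we prove a false discovery rate (FDR) guarantee, and we remove both the budget restriction and the additive slack from the original type-I error bound. When annotation may stop early, the worst-case FDR grows by the factor $\min\{2\log m,\log(1/\alpha)\}$, up to lower-order terms, even under vanishing contamination. A logarithmic cost cannot be avoided by changing the testing method. Any method that reads the same annotations and makes as many discoveries pays at least $\min\{\log m,\log(1/\alpha)\}$ to leading order, and a simple modification of Label-Trim attains this value. For large budgets, the factor $\log(1/\alpha)$ is unavoidable even if the method chooses which points to annotate.

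## 1 Introduction

### 1.1 Background and Motivation

Consider an auditor who screens a batch of new transactions by comparing their anomaly scores with those of past transactions. If the past transactions are all legitimate, conformal p-values and the Benjamini–Hochberg (BH) procedure produce a list of suspects with controlled FDR (Benjamini and Hochberg, 1995; Bates et al., 2023). Usually the reference set also contains unnoticed frauds, whose high scores hide new ones.

Bashari, Sesia and Romano (2025), henceforth BSR, proposed Label-Trim to recover the lost power. The auditor has the $m$ highest reference scores annotated and deletes those found to be outliers. BSR bound the type-I error for one test point when $m$ is fixed and small enough. They cite FDR control as a reason for wanting a large reference set, and they suggest active learning as a way to spend the budget more effectively.

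Annotations are expensive and arrive one at a time, so the auditor has every reason to look at the current list before paying for the next one. For a single p-value this is nearly harmless. Up to a factor close to one, every cleaned p-value is at least the oracle p-value computed from the inliers alone. The FDR, however, is not monotone in the p-values, so this comparison does not protect the list.

### 1.2 Outline and Contributions

We begin with the method as BSR define it.

**Q1:** *Does Label-Trim control the FDR, and is the restriction on its budget needed?*

Section 2 proves that, for every fixed budget, the FDR is at most $\kappa\alpha$. Here $\kappa\approx1/(1-\text{contamination rate})$ is the factor already present without cleaning. The same argument strengthens the main theorem of BSR and covers the large budgets for which they had only empirical evidence.

**Q2:** *How much of this guarantee survives when annotation is adaptive?*

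Section 3.2 shows that annotating until the first discovery can raise the FDR from a nominal $5\%$ to over $15\%$. Section 3.3 identifies the worst-case inflation factor as $\min\{2\log m,\log(1/\alpha)\}$, up to lower-order terms. Rules that never look at the test batch can also inflate the FDR, but by a factor of at most two.

**Q3:** *Could a different method keep the power of Label-Trim and allow early stopping?*

Section 3.4 proves a logarithmic lower bound for all methods, whether or not they use p-values. Section 3.5 gives a method that attains the bound when points are annotated in order of score. Proofs are in Appendix A.

### 1.3 Related Work

FDR control with a clean reference set is due to Bates et al. (2023). Our fixed-budget proof uses leave-one-out conditioning, as do Marandon et al. (2024). It also uses the observation behind the mirror argument of BSR, that including the test point changes the annotated set by one position. Deng and Fu (2026) study BH when only part of the calibration set is exchangeable with the test inliers, and we claim no novelty for the case $m=0$. Other recent work treats noisy responses in conformal selection (Yu, Wei and Jing, 2026), trimming by an anomaly score (Wang, 2026), and the combination of a small clean set with a large unreliable one (Bashari et al., 2025). To our knowledge, the FDR after adaptive annotation of the reference set has not been analyzed.

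The closest result to ours is by Su (2018). A list of $r$ out of $N$ hypotheses is *compliant* if all its p-values are at most $\alpha r/N$. Su proves that compliant lists have FDR at most $\alpha(1+\log(1/\alpha))$ under positive regression dependence among the nulls. He also shows that BH approaches this value when the non-null p-values are chosen after seeing the null ones. Xu, Wang and Ramdas (2021) discuss related corrections for adaptively sampled hypotheses.

We borrow Su's upper-bound argument and his idea of ending a list at its first false discovery. In our examples, however, the outliers are independent of the inliers, and the analyst can influence BH only by deleting true outliers. The dependence on $m$ and the lower bound for arbitrary methods require different arguments. Our setting also differs from that of Chen, Szechtman and Seri (2025), whose adversary alters test p-values directly.

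Simultaneous bounds on the false discovery proportion remain valid under data-dependent choices (Katsevich and Ramdas, 2020; Song, Jin and Candès, 2026). Our lower bound applies to any method built from such bounds that is required to control the FDR at every stopping time.

## 2 Setup and Preliminary Results

### 2.1 Inference with a Partially Cleaned Reference Set

The reference set has $n_0$ inliers and $n_1$ outliers, with $n=n_0+n_1$. The test batch has scores $S_1,\dots,S_N$, and $\mathcal H_0\subseteq[N]$ indexes its inliers. Larger scores are more suspicious. All inlier scores, in both sets, are i.i.d. from a continuous law $P_0$. They are independent of the outlier scores, which are otherwise arbitrary.

An *instance* is any specification of this model. We call it *benign* if the reference outlier scores are i.i.d. from a law $P_1$ with $dP_1/dP_0$ nondecreasing. Throughout, $\alpha\in(0,1)$, $m\le n$, and
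$$\kappa=\frac{n+1}{n_0+1}.$$

Let $A(t)$, $B(t)$, $V(t)$ and $R(t)$ count the reference inliers, reference outliers, test inliers and test points with score at least $t$. Suppose a set $\mathcal E$ of reference outliers is deleted, of which $B_{\mathcal E}(t)$ have score at least $t$. The conformal p-value of a score $t$ is then
$$p^{\mathcal E}(t)=\frac{1+A(t)+B(t)-B_{\mathcal E}(t)}{n+1-|\mathcal E|}.\tag{1}$$

Call $t$ *feasible* if $p^{\mathcal E}(t)\le\alpha R(t)/N$. The BH list consists of the test points whose score is at least some feasible $t$. For any list $\mathcal L$, put
$$\mathrm{FDP}(\mathcal L)=\frac{|\mathcal L\cap\mathcal H_0|}{\max\{|\mathcal L|,1\}},\qquad \mathrm{FDR}(\mathcal L)=\mathbb E\,\mathrm{FDP}(\mathcal L).$$

Label-Trim with budget $j$ takes $\mathcal E$ to be the outliers among the $j$ highest reference scores. We write $\mathcal R_j$ for the resulting BH list.

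### 2.2 Validity of Every Fixed Budget

Fix $m$, and let $p^{\mathrm{LT}}$ be the Label-Trim p-value. Suppose $n^{\mathrm{LT}}$ reference points remain, including $n_1^{\mathrm{LT}}$ outliers with empirical distribution function $\hat F_1^{\mathrm{LT}}$. Let $\hat Q$ be the $\lceil(1-\alpha)(n^{\mathrm{LT}}+1)\rceil$-th smallest of the remaining scores together with $+\infty$.

**Theorem 2.1.** *For every instance and every fixed $0\le m\le n$,*
$$\mathrm{FDR}(\mathcal R_m)\le\frac{|\mathcal H_0|}{N}\,\kappa\alpha.$$
*Moreover, for every $i\in\mathcal H_0$,*
$$\mathbb P\big(p^{\mathrm{LT}}(S_i)\le\alpha\big)\le\alpha-\mathbb E\left[\frac{n_1^{\mathrm{LT}}}{n_0+1}\Big(1-\alpha-\hat F_1^{\mathrm{LT}}(\hat Q)\Big)\right].\tag{2}$$

Theorem 3.1 of BSR assumes $m\le\alpha(n+1)$ and has an extra term $1/(n_0+1)$ on the right of (2). Neither is needed.

The factor $\kappa$ is necessary even for $m=0$ and $N=1$, as one sees by placing the reference outliers below all inliers. We therefore measure inflation relative to $\kappa\alpha$.

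### 2.3 Adaptive Annotation

A *cleaning rule* with budget $m\ge1$ annotates at most $m$ reference points, deletes the annotated outliers, and runs BH. It may choose the next point, and decide when to stop, using all scores, the labels seen so far, and independent randomness.

A *stopping rule* annotates in decreasing order of score, so it reports $\mathcal R_\tau$ for a stopping time $\tau\le m$. A cleaning rule is *test-blind* if it annotates without looking at the test batch. Define
$$\Lambda_{\mathrm{all}}(m,\alpha)=\sup\frac{\mathrm{FDR}}{\kappa\alpha},$$
where the supremum is over instances and cleaning rules. Define $\Lambda_{\mathrm{stop}}$ and $\Lambda_{\mathrm{blind}}$ by restricting to the two subclasses.

## 3 Methods and Their Limits

### 3.1 Key Idea: The Budget Selects the Size of the List

We first describe the mechanism informally. A BH list of size $r\ll1/\alpha$ can contain an inlier with probability about $\alpha r$, and its FDP is then at least $1/r$. Each multiplicative range of sizes between $1$ and $1/\alpha$ can therefore contribute about $\alpha$ to the FDR. A fixed budget produces one list. An open-ended budget lets the analyst pass through several ranges and stop in the worst one.

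The budget limits the number of accessible ranges. Let $k$ be the number of reference inliers above the BH threshold, which in the worst case is proportional to the list size. Deleting $m$ outliers can steer the threshold only while $m$ exceeds the sampling noise $\sqrt k$. Thus $k$ ranges over $[1,m^2]$, an interval of logarithmic length $2\log m$.

### 3.2 A Simple but Unsafe Approach: Annotating Until the First Discovery

A natural way to save labels is to stop at the first $j$ for which $\mathcal R_j$ is nonempty, or at $m$ if there is none.

**Proposition 3.1.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is a benign instance with $\kappa\le1+\varepsilon$ in which this rule, with $m=n$, has*
$$\mathrm{FDR}\ge(e^\alpha-1)\log\frac1{1-e^{-\alpha}}-\varepsilon.$$

At nominal levels $0.1$, $0.05$ and $0.01$, the first term is about $0.247$, $0.155$ and $0.046$. In the same instances, every fixed budget has FDR at most $(1+\varepsilon)\alpha$.

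### 3.3 The Worst Case for Adaptive Cleaning

The next theorem gives the dependence on the budget. From here on, $C$ denotes an absolute constant.

**Theorem 3.2.** *Let $\ell=\min\{2\log m,\log(1/\alpha)\}$. Then*
$$\ell-C\log(2+\ell)\le\Lambda_{\mathrm{stop}}(m,\alpha)\le\Lambda_{\mathrm{all}}(m,\alpha)\le\min\{2\log m+C,\ 1+\log(1/\alpha)\}.$$
*The lower bound holds over benign instances with arbitrarily small $n_1/n$.*

To leading order, stopping Label-Trim early is therefore as harmful as any cleaning strategy. As $\alpha\to0$, the budget needed to reach the full inflation is $\alpha^{-1/2+o(1)}$.

The upper bound holds for every data-dependent set of at most $m$ deleted outliers, although the number of such sets can be of order $n_1^m$. Its proof shows that sampling noise among the reference inliers stabilizes the BH threshold at all scales beyond $m^2$.

An active-learning extension of Label-Trim that runs before the test batch arrives is test-blind. Such rules avoid the logarithm, but they need not satisfy Theorem 2.1.

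**Proposition 3.3.** *For all $m$ and $\alpha$, $\Lambda_{\mathrm{blind}}(m,\alpha)\le2$. On the other hand,*
$$\liminf_{\alpha\to0}\ \sup_m\Lambda_{\mathrm{blind}}(m,\alpha)\ge1+1/e.$$

The lower bound comes from a simple policy: audit the reference set only if its highest score exceeds a fixed cutoff.

### 3.4 A Lower Bound for Every Method

A *method* annotates $m$ reference points sequentially and announces a list $\mathcal L_j\subseteq[N]$ after each step $j=0,\dots,m$. Its choices may depend arbitrarily on the scores, the labels seen so far, and independent randomness. The lists need not be nested or based on thresholds. The method is *top-down* if it annotates in decreasing order of score.

Say that a method *matches Label-Trim at level $\alpha$* if $|\mathcal L_j|$ is stochastically at least $|\mathcal R_j|$, in every instance and for every $j\le m$. This is weaker than requiring $\mathcal L_j\supseteq\mathcal R_j$. The method's inflation factor $\Lambda$ is the supremum of $\mathrm{FDR}(\mathcal L_\tau)/(\kappa\alpha)$ over instances and stopping times $\tau\le m$. Stopping may depend on the scores, labels and lists seen so far.

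**Theorem 3.4.** *Every method that matches Label-Trim at level $\alpha$ has $\Lambda\ge\ell-C\log(2+\ell)$, where*

*(a) $\ell=\min\{\log m,\ \log(1/\alpha)\}$ if the method is top-down;*

*(b) $\ell=\min\{(\log m)^{1/3},\ \log(1/\alpha)\}$ for an arbitrary annotation order.*

The proof traps the list size from both sides. Matching Label-Trim forces the lists to grow. FDR control prevents them from growing much faster, because the unannotated reference points might be inliers. Every such method must therefore pass through all the ranges of sizes described in Section 3.1.

In particular, suppose a method keeps its FDR below $\kappa q$ at every stopping time, and $m$ is large enough. As $q\to0$, it can match Label-Trim only at levels up to $(1+o(1))\,q/\log(1/q)$. By Theorem 3.2, this level is attainable.

### 3.5 The Union-Trim Method

Theorems 3.2 and 3.4(a) differ by a factor of two in their dependence on $m$. The following method closes the gap.

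**Algorithm 1 (Union-Trim).**

1. Before annotating, run BH at level $2\alpha$ with the uncleaned reference set. Call the list $\mathcal R^\circ$.
2. After the $j$ highest reference scores have been annotated, announce $\mathcal L_j=\mathcal R_j\cup\mathcal R^\circ$.

**Proposition 3.5.** *Union-Trim matches Label-Trim at level $\alpha$ and has $\Lambda\le3+\min\{\log m,\log(1/\alpha)\}$.*

Adding discoveries lowers the worst case because $\mathcal R^\circ$ contains every long list that cleaning could produce. Among long lists, the stopping time has nothing left to select.

## 4 Discussion

With a budget fixed in advance, Label-Trim has stronger guarantees than BSR established. With an open-ended budget, it pays a logarithmic price, and every equally powerful top-down method pays a price of the same order. An auditor who wants the nominal FDR should fix the budget before looking at the data.

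These are worst-case results. The test outliers in our examples are placed deliberately, and the stopping rules in Theorems 3.2 and 3.4 are tailored to the instance. The rule in Proposition 3.1 is not. We have not optimized the absolute constants, so our bound $2\log m+C$ improves on $1+\log(1/\alpha)$ only for very small $\alpha$.

Two gaps remain. We do not know the exact constant for test-blind rules. For arbitrary annotation orders, Theorem 3.4(b) is sharp to leading order once $\log m\ge\log^3(1/\alpha)$, but we do not know the correct rate for smaller budgets.

## Appendix A: Mathematical Proofs

### A.1 Auxiliary Technical Results

We use two standard facts.

**(F1)** A binomial variable with variance $v>0$ takes each value with probability at most $v^{-1/2}$. This follows by Fourier inversion, since its characteristic function is bounded in modulus by $e^{-2vt^2/\pi^2}$ on $[-\pi,\pi]$.

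**(F2)** A square-integrable martingale $Y_0=0,Y_1,\dots,Y_r$ satisfies $\mathbb E\max_jY_j\le(\mathbb EY_r^2)^{1/2}$ (Dubins and Schwarz, 1988).

Let $\mathcal R$ be the BH list after any data-dependent deletion of outliers. If it is nonempty, its lowest score $T$, the *threshold*, is feasible. For $i\in\mathcal H_0$, define
$$\hat b=\frac{\alpha(n+1)|\mathcal R|}{N},\qquad\xi_i=\frac{\mathbf 1\{i\in\mathcal R\}}{\hat b},\qquad J_i=1+A(S_i),$$
with $0/0=0$. Then
$$\mathrm{FDP}(\mathcal R)=\frac{\kappa\alpha}{N}\sum_{i\in\mathcal H_0}(n_0+1)\,\xi_i,\tag{3}$$
and feasibility of $T$ gives
$$J_i\le1+A(T)\le\hat b\quad\text{when }i\in\mathcal R.\tag{4}$$
In particular, $\xi_i\le1$. Since $J_i$ is uniform on $[n_0+1]$, for every $k\ge1$,
$$\mathbb E\big[\xi_i\mathbf 1\{\hat b\le k\}\big]\le\mathbb E\,\frac{\mathbf 1\{J_i\le k\}}{J_i}\le\frac{1+\log k}{n_0+1}.\tag{5}$$

We write $u(t)=P_0([t,\infty))$, so the $u$-values of inlier scores are uniform on $(0,1)$.

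In the constructions, a point at *position* $x$ has score $-x$. There, $A(x),B(x),V(x),R(x)$ count positions at most $x$, and the threshold is the last feasible test position.

### A.2 Proof of Theorem 2.1

Fix $i\in\mathcal H_0$. Condition on the outlier scores, the other test scores, and the unordered values $z_1>\dots>z_{n_0+1}$ of $S_i$ and the reference inliers. Then $S_i=z_a$ with $a$ uniform on $[n_0+1]$. A subscript $a$ denotes a quantity computed when $S_i=z_a$.

Rank the $z$'s together with the reference outliers, from highest to lowest, breaking ties among outliers in a fixed way. The set $\mathcal E_a$ contains the outliers in the first $m$ places. It contains one further point exactly when place $m+1$ holds an outlier $o$ and $z_a$ lies above $o$. That point is $o$.

It follows that
$$p_a(t)\le p_c(t)\qquad\text{whenever }a\le c\text{ and }t\le z_c.\tag{6}$$
Indeed, $A_a(t)=A_c(t)$, so equality holds if $\mathcal E_a=\mathcal E_c$. Otherwise $o$ lies between $z_a$ and $z_c$, and $\mathcal E_a=\mathcal E_c\cup\{o\}$. Passing from $c$ to $a$ then lowers both the numerator and the denominator of (1) by one. This cannot increase a fraction that is at most one.

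**The FDR bound.** Let $c$ be the largest index for which $i$ is listed. If there is none, $i$ contributes nothing. Let $T\le z_c$ be the threshold and $r$ the list size in case $c$.

For $a\le c$, the count $R(T)=r$ is unchanged, so (6) shows that $T$ remains feasible. The list therefore has at least $r$ members. Also, $c/(n+1)\le p_c(T)\le\alpha r/N$. Hence the conditional expectation of $\mathbf 1\{i\in\mathcal R_m\}/|\mathcal R_m|$ is at most
$$\frac{c}{r(n_0+1)}\le\frac{\kappa\alpha}{N}.$$
Summing over $i$ proves the bound. This argument works at any positive level.

**The type-I error bound.** Put $k=\lfloor\alpha(n^{\mathrm{LT}}+1)\rfloor$. Then $\hat Q$ is the $k$-th largest remaining score, or $+\infty$ if $k=0$. Moreover, $p^{\mathrm{LT}}(t)\le\alpha$ if and only if $t>\hat Q$.

Let $H$ be the number of remaining outliers strictly above $\hat Q$. The right side of (2) equals $\mathbb E[\alpha(n^{\mathrm{LT}}+1)-H]/(n_0+1)$.

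Now let $c$ be the largest index with $p_c(z_c)\le\alpha$, or $0$ if there is none. The conditional rejection probability is at most $c/(n_0+1)$. It therefore suffices to prove $c\le k_a-H_a$ for every $a$. This is clear if $c=0$.

For $c\ge1$, we find a $t$ with $p_a(t)\le\alpha$ and $A_a(t)=c-1$.

- If $a\le c$, take $t=z_c$ and use (6).
- If $a>c$, take $t>z_c$ with no ranked score in $(z_c,t]$. Here $\mathcal E_a\subseteq\mathcal E_c$, and their difference lies below $z_c$. Thus $p_a(t)$ has the same numerator as $p_c(z_c)$ and a denominator at least as large.

Consequently $k_a\ge1$, and at least $c-1$ reference inliers exceed $\hat Q_a$. At most $k_a-1$ remaining scores do so. Hence $c-1+H_a\le k_a-1$. ∎

### A.3 Proof of Proposition 3.1

Fix an integer $r\ge2$ and put $\eta=1/r$. Let inlier positions be uniform on $[0,N/\alpha]$. Place $r$ test outliers at $1+\eta,\dots,r+\eta$. Draw
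$$n_1=\lceil2r^3(r+1)\alpha n_0/N\rceil$$
reference outliers uniformly from $[0,r+1]$.

Let $n_0\to\infty$ with $N$ fixed, so that $\kappa\to\kappa_\infty=1+2r^3(r+1)\alpha/N$. Take $N$ large enough that $\kappa_\infty<1+\eta/r$.

Condition on the test batch, and suppose its first inlier is at $v\in(j-1+\eta,j)$ for some $j\le r$. By the law of large numbers, the following statements hold with probability tending to one.

1. No test position before $v$ is ever feasible. Such a position is $j'+\eta$ with $j'<j$. There $R=j'$, while $Np^{\mathcal E}/\alpha\ge(j'+\eta)/\kappa_\infty-o(1)>j'$.
2. Once all reference points before $v$ are annotated, $v$ is feasible. Indeed, $Np^{\mathcal E}(v)/\alpha\le v+o(1)<j=R(v)$.
3. Up to and including that step, no reference outlier in $(j,j+\eta)$ has been deleted. Any feasible $x\ge j+\eta$ therefore has $R(x)\ge2r^2/\kappa_\infty-o(1)>r^2$.

The rule thus stops by that step, with a threshold at or beyond $v$. If the threshold is before $j+\eta$, the list has $j-1$ outliers and at least one inlier. Otherwise it has more than $r^2$ members, of which at most $r$ are outliers. In both cases $\mathrm{FDP}\ge(1-1/r)/j$.

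As $N\to\infty$, $v$ converges in law to an exponential variable with rate $\alpha$, and $\kappa_\infty\to1$. Finally, as $r\to\infty$, the resulting lower bound on the FDR tends to
$$\sum_{j\ge1}\frac{e^{-\alpha(j-1)}-e^{-\alpha j}}{j}=(e^\alpha-1)\log\frac1{1-e^{-\alpha}}.\qquad∎$$

### A.4 Proof of Theorem 3.2: Upper Bounds

**The bound $1+\log(1/\alpha)$.** This is the argument of Su (2018). Assume $\mathcal H_0\neq\emptyset$, and let
$$Z=\min_{t:\,V(t)>0}\frac{|\mathcal H_0|\,(1+A(t))}{(n_0+1)\,V(t)}.$$
Theorem 2.1, applied to the inliers alone, gives $\mathbb P(Z\le z)\le z$. Feasibility of $T$ gives $\mathrm{FDP}\le\min\{1,\kappa\alpha/Z\}$. If $\kappa\alpha\le1$, integration bounds the FDR by $\kappa\alpha(1+\log(1/(\kappa\alpha)))$, which suffices because $\kappa\ge1$. If $\kappa\alpha>1$, the claim is trivial.

**The bound $2\log m+C$.** Fix $i\in\mathcal H_0$. By (3), it suffices to prove
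$$(n_0+1)\,\mathbb E\xi_i\le2\log m+197.$$
We may assume $n_0\ge1$. Let $\mathcal G$ be the event that at least $n_0/4$ reference inliers have $u$-values on each side of $1/2$. We first bound the contributions of four events to $\mathbb E\xi_i$.

- The event $\hat b\le m^2$ contributes at most $(1+2\log m)/(n_0+1)$, by (5).
- The event $\hat b>n_0/4$ contributes at most $4/n_0$.
- The complement of $\mathcal G$ contributes at most $4/n_0$, by Chebyshev's inequality.
- If $i\in\mathcal R$ and $n_0u(S_i)>2\hat b$, then $A(S_i)<n_0u(S_i)/2$ by (4). By Chernoff's bound, this contributes at most $\int_0^1e^{-n_0u/8}\,du\le8/n_0$.

Suppose $i\in\mathcal R$ and none of these events occurs. There is a unique $k\in\mathcal K=\{m^2,2m^2,4m^2,\dots\}$ with $k<\hat b\le2k$, and $u(S_i)\le4k/n_0$. Also $u(S_i)\le u(T)<1/2$, since otherwise $A(T)\ge n_0/4\ge\hat b$, contradicting (4).

Condition on the outlier scores and on the test scores other than $S_i$. Define
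$$b(t)=\frac{\alpha(n+1)}{N}\big(1+\#\{j\ne i:S_j\ge t\}\big),\qquad G(t)=1+A(t)+B(t)-b(t).$$
Neither function depends on $S_i$ or $\mathcal E$. For $t\le S_i$, feasibility is equivalent to
$$G(t)\le B_{\mathcal E}(t)-|\mathcal E|\,\alpha R(t)/N,$$
and the right side lies in $[-m,m]$. Thus $G(t)\le m$ is necessary for feasibility, and $G(t)\le-m$ is sufficient. Put
$$W_k(s)=\min\{G(t):t\le s,\ u(t)\le1/2,\ k<b(t)\le2k\},$$
with $\min\emptyset=+\infty$. Since $b(T)=\hat b$, we have $W_k(S_i)\le m$. There are two cases.

*Case 1: $W_k(S_i)\le-m$.* Let $k^*$ be the largest $k'\in\mathcal K$ with $W_{k'}(+\infty)\le-m$. It does not depend on $S_i$, and $k^*\ge k$.

If $k^*>k$, some $t$ has $G(t)\le-m$ and $b(t)>2k\ge b(T)$. Then $t<T$ is feasible and $R(t)>|\mathcal R|$, which is impossible. Hence $k=k^*$. This case contributes at most
$$\mathbb E\left[\frac{\mathbf 1\{u(S_i)\le4k^*/n_0\}}{k^*}\right]\le\frac4{n_0},$$
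where the integrand is zero if $k^*$ does not exist.

*Case 2: $-m<W_k(S_i)\le m$.* Fix $S_i=s$ with $u=u(s)\le1/2$. Condition further on which reference inliers have $u$-values in $(u,1/2]$, and on their scores. Let $n'$ be the number of other reference inliers. On $\mathcal G$, we have $n'\ge n_0/4$.

The conditioning determines $A(t)-A(s)$ for every $t$ in the definition of $W_k(s)$. So $W_k(s)$ equals $A(s)$ plus a constant. The variable $A(s)$ is binomial with parameters $n'$ and $u/(u+1/2)\in[u,1/2]$. When $n'\ge n_0/4$, its variance is at least $n_0u/8$. By (F1),
$$\mathbb P\big(\mathcal G,\ -m<W_k(s)\le m\big)\le2m\sqrt{\frac8{n_0u}}.$$
This case therefore contributes at most
$$\sum_{k\in\mathcal K}\frac1k\int_0^{4k/n_0}2m\sqrt{\frac8{n_0u}}\,du=\frac{8\sqrt8}{n_0}\sum_{k\in\mathcal K}\frac m{\sqrt k}\le\frac{78}{n_0}.$$

All contributions except the first sum to at most $98/n_0\le196/(n_0+1)$. ∎

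### A.5 Proof of Theorem 3.2: Lower Bound

We may assume that $\ell$ exceeds a large absolute constant. Put
$$\delta=1/\ell,\qquad K=e^\ell\ell^{-10},\qquad M=\lfloor m/3\rfloor.$$
Then $\alpha K\le\ell^{-10}$ and $\sqrt K\le4M\ell^{-5}$.

**The levels.** Let $k_1<\dots<k_h$ be the integer powers of $1+\delta$ in $[\ell^7,K]\setminus(M/4,\ell M)$. Then $h\le\ell^2$ and $h\delta\ge\ell-O(\log\ell)$. Call $k_j$ *low* if $k_j\le M/4$, and *high* otherwise. Define
$$\sigma_j=\begin{cases}\delta k_j,&k_j\text{ low},\\ (h+1-j)M/(2h),&k_j\text{ high},\end{cases}\qquad\phi_j=\min\{k_j,M\}-\sigma_j,\qquad w_j=3\ell^2\sqrt{k_j}.$$
Roughly, $\phi_j$ deletions will make $k_j$ feasible, and $w_j$ allows for sampling noise. We claim that
$$w_j+1\le\sigma_j\le\delta k_j,\qquad\phi_j+w_j+1<\phi_{j'}-w_{j'}\quad(j<j').\tag{7}$$

For the first part, note that $w_j\le3\ell^{-1/2}\delta k_j$ and $w_j\le12M\ell^{-3}$ at every level. At high levels, $M/(2\ell^2)\le\sigma_j\le M/2\le\delta k_j$.

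For the second part, it suffices to consider $j'=j+1$. The increment of $\phi$ is $(1-\delta)\delta k_j$ between low levels and $M/(2h)$ between high levels. It is at least $M/4$ from the last low level to the first high one. The bounds on $w_j$ show that each increment exceeds $w_j+w_{j+1}+1$.

**The instance.** Inlier positions are uniform on $[0,n_0]$. There are $M$ reference outliers, uniform on $[0,M]$. The test batch has size $N=\lceil\alpha n_0\rceil$. Its outliers sit at the levels, with $r_j=\lfloor k_j+\sigma_j\rfloor$ of them at or before $k_j$. The sequence $r_j$ is nondecreasing by (7).

We let $n_0\to\infty$. Then $\kappa\to1$, and $\alpha(n+1-d)/N\to1$ for all $d\le M$. After the first $d$ reference outliers are deleted, $x$ is feasible exactly when
$$1+A(x)+(B(x)-d)_+\le\frac{\alpha(n+1-d)}{N}R(x).\tag{8}$$

Let $\mathcal G$ be the event that $A(M)\le2M$, $A(4K)\ge3K$, and
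$$|A(k_j)-k_j|\le w_j/3,\qquad|B(k_j)-\min\{k_j,M\}|\le w_j/3\qquad\text{for all }j.$$
Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le1/M+4/K+2h\ell^{-4}=O(\ell^{-2})$. On $\mathcal G$, all reference outliers are among the $m$ highest reference scores.

**The rule.** Let $\mathcal F_j$ be the event that exactly one test inlier lies in $[0,4K]$, and that it lies in $(k_j/(1+\delta),k_j)$. These events are disjoint and independent of $\mathcal G$, and
$$\mathbb P(\mathcal F_j)\to\frac{\alpha\delta k_j}{1+\delta}\,e^{-4\alpha K}.$$
They can be read from the test scores, because almost surely the test inliers are exactly the points not located at a level.

On $\mathcal F_j$, stop once $d_j=\lceil\phi_j+w_j\rceil$ outliers have been found, or when the budget ends. By (7), $d_j\le M$, so on $\mathcal G$ exactly $d_j$ outliers are deleted. Outside these events, stop at once.

**Its FDR.** Work on $\mathcal F_j\cap\mathcal G$. At $k_j$, the left side of (8) is at most $1+k_j+\sigma_j-w_j/3$. At any later level $k_{j'}$, it exceeds $1+k_{j'}+\sigma_{j'}+w_{j'}/3$, by (7). The respective right sides are $r_j+1+o(1)$ and $r_{j'}+1+o(1)$. So $k_j$ is feasible, and no later level is.

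The threshold is therefore either $k_j$ or beyond $4K$. In the first case, $\mathrm{FDP}=1/(r_j+1)$. In the second, (8) shows that the list has at least $(3-o(1))K\ge2r_h$ members, so $\mathrm{FDP}\ge1/2$. Since $r_j+1\le(1+2\delta)k_j$,
$$\liminf_{n_0\to\infty}\mathrm{FDR}\ge(1-O(\delta))\,\alpha h\delta\ge\alpha\big(\ell-O(\log\ell)\big).\qquad∎$$

### A.6 Proof of Proposition 3.3

**Upper bound.** Fix $i\in\mathcal H_0$, and condition on everything except $S_i$. For a test-blind rule, this determines $\mathcal E$. Let $b^\circ$ be the value of $\hat b$ when $S_i$ is replaced by $+\infty$. If $i\in\mathcal R$, this replacement leaves the list unchanged, so $\hat b=b^\circ$.

Let $U_{(1)}<\dots<U_{(n_0)}$ be the $u$-values of the reference inliers, and put $U_{(n_0+1)}=1$. The conditional probability that $J_i\le j$ is $U_{(j)}$. By (4), the conditional mean of $\xi_i$ is therefore at most $\max_jU_{(j)}/j$.

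Uniform spacings are exchangeable, so $(n_0+1)U_{(j)}/j$ is a martingale as $j$ decreases from $n_0+1$. It starts at $1$, and its final variance is less than $1$. By (F2), its expected maximum is at most $2$. Now apply (3).

**Lower bound.** Fix $0<\alpha\le\delta<1/8$. Inlier positions are uniform on $[0,n_0]$, and $\lceil4\delta K\rceil$ reference outliers are uniform on $[0,K]$. Place $\lceil N/(\alpha n_0)\rceil$ test outliers at $0$, and $\lfloor(1+\delta)KN/(\alpha n_0)\rfloor$ at $K$.

Let $\Gamma$ be the first reference position. The rule annotates everything if $\Gamma\le1$, and nothing otherwise.

We take $N\to\infty$, then $n_0\to\infty$, then $K\to\infty$. In the first two limits, uniformly in $x\in[0,n_0]$, the right side of (8) is asymptotic to
$$1+\alpha x+(1+\delta)K\,\mathbf 1\{x\ge K\}.$$
The process $A(x)/x$ is a reverse martingale. By the maximal inequality, $|A(x)-x|\le\delta x$ for all $x\in[K,n_0]$, except with probability at most $1/(\delta^2K)$. Work on this event.

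If $\Gamma\le1$, all reference outliers are deleted and $K$ is feasible. The list contains every test outlier and every test inlier before $K$. Its limiting FDP is at least $\alpha/(1+\delta+\alpha)$.

If $1<\Gamma<K$, every $x\in[0,\Gamma)$ is feasible. No $x\ge K$ is feasible, since
$$1+A(x)+B(x)\ge1+(1-\delta)x+4\delta K\ge1+\alpha x+(1+\delta)K+\delta x.$$
The limiting FDP is then at least $\alpha\Gamma/(1+\alpha\Gamma)$.

The limiting law of $\Gamma$ is exponential with rate $1+4\delta$, and $\kappa\to1$. Divide by $\alpha$, then let $\alpha\to0$ and $\delta\to0$. Fatou's lemma gives the lower bound $\int_0^\infty\max\{1,x\}e^{-x}\,dx=1+1/e$. ∎

### A.7 Proof of Theorem 3.4

We may assume that $\ell$ is large and that $\Lambda\le\ell$. Put $\delta=1/\ell$ and $D=\ell^6$. Let $k_1<\dots<k_{h+1}$ be all the integer powers of $1+\delta$ in $[\ell^7,e^\ell\ell^{-10}]$, and put $K=k_{h+1}$. Then
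$$h+1\le\ell^2,\qquad\alpha K\le\ell^{-10},\qquad\log(k_h/k_1)=\ell-O(\log\ell).$$

We define a function $g\ge D$ on $[0,K]$ and budgets $j_1<\dots<j_h$.

- For (a), let $g=D$ and $j_i=\lfloor(1+\delta/2)Dk_i\rfloor$. Then $j_h\le DK\le m$.
- For (b), let $g=D$ on $[0,k_1]$. Recursively, set $j_i=\lceil2\int_0^{k_i}g\rceil$ and $g=\ell^{10}j_i$ on $(k_i,k_{i+1}]$. Then $j_1\le e^\ell$, and $j_{i+1}\le j_i+1+2\ell^{10}j_i\delta K\le e^\ell j_i$. Hence $j_h\le e^{\ell^3}\le m$.

**A family of mixtures.** Let $N=\lceil\alpha n\rceil$, and let $n\to\infty$ with everything else fixed. Reference positions are i.i.d. with density $g/n$ on $[0,K]$. Test positions are i.i.d. with density $(1+\delta)/N$ on $[0,K]$. In both sets, the remaining mass is uniform on $(K,K+1)$. Put
$$\gamma=\frac{N-(1+\delta)K}{n-\int_0^Kg}\longrightarrow\alpha.$$

Given $f:[0,K]\to[1,D]$, define $\mathbb P_f$ by labeling the points independently. A reference point at $x\le K$ is an inlier with probability $f(x)/g(x)$. A test point at $x\le K$ is an inlier with probability $\gamma f(x)/(1+\delta)$, which is below one. Every point beyond $K$ is an inlier. The law of the positions does not depend on $f$.

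In both sets, the inlier density is proportional to the function that equals $f$ on $[0,K]$ and $n-\int_0^Kg$ on $(K,K+1)$. Conditioning on all labels and all outlier positions therefore gives an instance of our model.

The count $n_0$ is binomial with success probability $p\ge1-\int_0^Kg/n$, so $\mathbb E_f\kappa\le1/p=1+o(1)$. Hence
$$\mathbb E_f\,\mathrm{FDP}(\mathcal L_\tau)\le(1+o(1))\Lambda\alpha\tag{9}$$
whenever $\tau$ is a stopping time in each conditional instance. The stochastic comparison of $|\mathcal L_j|$ with $|\mathcal R_j|$ also passes to these mixtures. We write $\mathbb P_{\mathbf 1}$ for the mixture with $f\equiv1$.

**Step 1: the lists cannot be short.** By Chebyshev's inequality, each of the following fails under $\mathbb P_{\mathbf 1}$ with probability $O(\ell^{-5})$.

1. For a given $i\le h+1$, we have $(1+\delta/2)k_i\le R(k_i)\le(1+2\delta)k_i$ and $A(k_i)\le(1+\delta/4)k_i$.
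2. For a given $i\le h$, at most $j_i$ reference points lie in $[0,k_i]$.
3. In case (a), for a given $i\le h$, at least $j_i$ reference points lie in $[0,k_{i+1}]$.

Under the first two statements, Label-Trim with budget $j_i$ deletes every reference outlier in $[0,k_i]$, and (8) shows that $k_i$ is feasible. Thus $|\mathcal R_{j_i}|\ge k_i$. Since the method matches Label-Trim,
$$\mathbb P_{\mathbf 1}\big(|\mathcal L_{j_i}|<k_i\big)=O(\ell^{-5}).$$

**Step 2: the lists cannot be long.** Let $Z_i$ be the fraction of $\mathcal L_{j_i}$ located beyond $k_{i+1}$, with $Z_i=0$ for an empty list. Let $f_i$ equal $1$ on $[0,k_{i+1}]$ and $D$ afterwards.

Under $\mathbb P_{f_i}$, condition on all positions, the reference labels and the method's randomness. This determines the list. Each test point beyond $k_{i+1}$ is still an inlier with probability at least $\gamma D/(1+\delta)$. Applying (9) with $\tau=j_i$ gives $\mathbb E_{f_i}Z_i\le2\Lambda/D\le2\ell^{-5}$. Therefore
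$$\mathbb P_{f_i}(Z_i>\delta)\le2\ell^{-4}.$$

Couple $\mathbb P_{\mathbf 1}$ and $\mathbb P_{f_i}$ using the same positions and the same internal randomness. Give each reference point at $x\le K$ an independent uniform variable $\zeta$, and call it an inlier when $\zeta\le f(x)/g(x)$. The two runs agree for $j_i$ steps unless they annotate a point at some $x\in(k_{i+1},K]$ with $\zeta\le D/g(x)$.

In case (a), statement 3 of Step 1 bounds the probability of this by $O(\ell^{-5})$. In case (b), the variable $\zeta$ of a newly annotated point is independent of the past, so the probability is at most $j_iD/(\ell^{10}j_i)=\ell^{-4}$. In both cases,
$$\mathbb P_{\mathbf 1}(Z_i>\delta)=O(\ell^{-4}).$$

If $Z_i\le\delta$, then $|\mathcal L_{j_i}|\le R(k_{i+1})/(1-\delta)$. A union bound over $i$ now shows that, with $\mathbb P_{\mathbf 1}$-probability $1-O(\ell^{-2})$,
$$k_i\le|\mathcal L_{j_i}|\le(1+5\delta)k_i\qquad\text{for all }i\le h.\tag{10}$$

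**Step 3: stopping at the first false discovery.** Let $\tau$ be the first $j_i$ whose list contains an inlier, or $m$ if there is none. This is a stopping time in each conditional instance. There the outlier scores are constants, and almost surely the inliers are exactly the points with other scores.

Under $\mathbb P_{\mathbf 1}$, condition on all positions, the reference labels and the method's randomness, and suppose (10) holds. The test labels are independent, and each point is an inlier with probability at least $\theta=\gamma/(1+\delta)$. By thinning, we can mark the test points independently with probability $\theta$ so that every marked point is an inlier.

Enumerate the points of $\bigcup_i\mathcal L_{j_i}$ in order of first appearance. For an integer $a\in[k_1,k_h]$, the $a$-th point has appeared by the first stage $i$ with $k_i\ge a$. At that stage, $k_i\le(1+\delta)a$.

If the $a$-th point is marked, the rule stops by that stage, and (10) gives
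$$\mathrm{FDP}(\mathcal L_\tau)\ge\frac1{(1+7\delta)a}.$$
The probability that it is the first marked point is $\theta(1-\theta)^{a-1}\ge\theta(1-\theta K)$. Summing over these disjoint events, for large $n$,
$$\mathbb E_{\mathbf 1}\,\mathrm{FDP}(\mathcal L_\tau)\ge(1-O(\delta))\,\alpha\sum_{k_1\le a\le k_h}\frac1a\ge\alpha\big(\ell-O(\log\ell)\big).$$
Comparison with (9) proves both parts. ∎

### A.8 Proof of Proposition 3.5

The method matches Label-Trim because $\mathcal L_j\supseteq\mathcal R_j$.

Fix a stopping time $\tau$, and use the notation of Section A.1 for $\mathcal R=\mathcal R_\tau$. If $\hat b>m$, then
$$1+A(T)+B(T)\le\hat b+m\le2\hat b.$$
So $T$ is feasible at level $2\alpha$ without any cleaning, and $\mathcal R_\tau\subseteq\mathcal R^\circ$. Consequently,
$$\mathrm{FDP}(\mathcal L_\tau)\le\mathrm{FDP}(\mathcal R^\circ)+\mathrm{FDP}(\mathcal R_\tau)\,\mathbf 1\{\hat b\le m\}.$$

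The first term has mean at most $2\kappa\alpha$, by Theorem 2.1. The second has mean at most $\kappa\alpha(1+\log m)$, by (3) and (5). Its mean is also at most $\kappa\alpha(1+\log(1/\alpha))$, by Theorem 3.2. ∎
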